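\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}

\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\Ball}{\mathbb{B}}
\DeclareMathOperator{\Null}{Null}
\DeclareMathOperator{\Range}{Range}

\title{Exact Conditions for Linear Convergence of the Gradient-Eigenstep Algorithm in Nonconvex Equality-Constrained Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Gradient-Eigenstep algorithm of Goyens et al.\ finds approximate second-order stationary points of equality-constrained problems by minimizing Fletcher's augmented Lagrangian. Curtis, Guo, and Robinson recently proved that it converges linearly when started near a nondegenerate minimizer with a small step size and a large penalty parameter. Under the same smoothness and regularity assumptions, and for arbitrary line-search parameters, this paper determines exactly when the algorithm converges linearly. Locally, it does so if and only if the minimizer, which need not be isolated, has the Morse--Bott property and the penalty parameter exceeds an explicit threshold. Globally, there is a gap. The worst-case number of iterations over all starting points is $\Ocal(\log(1/\epsilon))$ if every stationary point is Morse--Bott, and it is $\Omega(\epsilon^{-1/2})$ for every other problem. The exponent $1/2$ is sharp. As an application, the logarithmic sample complexity of progressive sampling is extended beyond strongly Morse problems, and the problems on which it is exponentially faster than a direct solve are identified.
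\end{abstract}

\section{Introduction}

This paper asks when a penalty method for nonconvex equality-constrained optimization converges at a linear rate. Worst-case bounds for such methods are usually polynomial in the reciprocal of the tolerance, and logarithmic bounds are usually proved only near a nondegenerate minimizer. For one method, we characterize the problems for which a logarithmic bound holds.

The method is built on the smooth exact penalty function of Fletcher~\cite{Fletcher}. Estrin et al.~\cite{Estrin} studied how to evaluate such a function and how large its penalty parameter must be. Goyens, Eftekhari, and Boumal~\cite{GEB} minimized it with gradient and negative-curvature steps, and proved that the resulting Gradient-Eigenstep algorithm meets first- and second-order tolerances $(\epsilon,\zeta)$ in $\Ocal(\max\{\epsilon^{-2},\zeta^{-3}\})$ iterations. The work closest to ours is by Curtis, Guo, and Robinson~\cite{CGR}. Their Theorem~2.1 gives an $\Ocal(\log(1/\epsilon))$ bound under three conditions: the initial point is nearly stationary with a positive definite reduced Hessian, the step size is below the reciprocal of a Hessian bound, and the penalty parameter is large. Their Theorem~3.1 deduces an $\Ocal(N\log(1/\epsilon))$ sample complexity for the progressive sampling strategy of~\cite{CGR25} on strongly Morse problems with $N$ terms.

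Much is known about linear convergence to nonisolated minimizers in the absence of constraints. It follows from the Polyak--\L{}ojasiewicz inequality~\cite{Polyak}, which is also necessary for linear convergence of fixed-step gradient descent to the optimal value~\cite{AdKZ}. Near a local minimizer of a $C^2$ function, this inequality is equivalent to quadratic growth and to the Morse--Bott property~\cite{RB}; see also~\cite{Feehan} for analytic functions. \L{}ojasiewicz inequalities have been transferred to a related exact penalty function in~\cite{XLT}. Global bounds with logarithmic or better dependence on $\epsilon$ are known for other methods on strict saddle functions~\cite{GR,OW}.

We make three contributions, none of which modifies the algorithm. First, we replace the sufficient conditions of \cite[Theorem~2.1]{CGR} by necessary and sufficient ones (Theorem~\ref{th.local}). No restriction on the step-size parameter remains, minimizers may be nonisolated, and the penalty threshold is exact. Second, we remove the restriction on the initial point and prove a gap (Theorem~\ref{th.global}): on each individual problem, the worst-case iteration count is either $\Ocal(\log(1/\epsilon))$ or $\Omega(\epsilon^{-1/2})$, according to whether or not all stationary points are Morse--Bott. Third, we extend the logarithmic bound of \cite[Theorem~3.1]{CGR} to all problems whose \emph{second-order} stationary points are Morse--Bott (Theorem~\ref{th.sampling}). On strongly Morse problems, a direct solve turns out to have the same logarithmic order. Progressive sampling is exponentially faster when the second-order stationary points are Morse--Bott and some other stationary point is not.

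Our upper bounds use standard \L{}ojasiewicz arguments~\cite{AMA,Polyak}. The main new ingredient is the lower bound, which holds at every stationary point that is not Morse--Bott, with no assumption of analyticity, isolation, or minimality. Its proof combines classical tools: Lyapunov--Schmidt reduction, a Landau-type interpolation inequality, and a finite-horizon version of the Lyapunov--Perron construction. The exponent $1/2$ is familiar from slow passage near a saddle-node bifurcation~\cite{PM}. The lower bound concerns this algorithm only; methods with unbounded step sizes or higher derivatives can be faster on some degenerate problems~\cite{DD,WLHC}.

\subsection{Notation}

The Euclidean and spectral norms are both written $\|\cdot\|$, and $\Ball(x,r)$ is a closed ball. We let $[N]:=\{1,\dots,N\}$ and write $[c]_j$ for the $j$th component of $c$. Singular values $\sigma_i(\cdot)$ and eigenvalues $\lambda_i(\cdot)$ are listed in decreasing order. If $A$ has full column rank, then $A^\dag:=(A^TA)^{-1}A^T$. The derivative of a map $G$ is $DG$, and $\nabla G:=DG^T$. Constants in $\Ocal(\cdot)$, $\Omega(\cdot)$, and $\Theta(\cdot)$ may depend on the problem and on the penalty and line-search parameters, but not on the final tolerances or the initial point.

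\subsection{Organization}

The local and global characterizations are proved in \S\ref{sec.main}, where the exponent in the lower bound is also shown to be sharp. Progressive sampling is treated in \S\ref{sec.sampling}, and \S\ref{sec.conclusion} concludes.

\section{Exact Conditions for Linear Convergence}\label{sec.main}

Given $f:\R^n\to\R$ and $c:\R^n\to\R^m$, consider the problem
\begin{equation}\label{eq.problem}
\min_{x\in\R^n}\ f(x)\quad\text{subject to}\quad c(x)=0.
\end{equation}
Our two standing assumptions collect Assumptions 2.1--2.4 of~\cite{CGR}.

\begin{assumption}\label{ass.basic}
The functions $f$ and $c$ are $C^2$. For some $R>0$, the set $\Ccal_R:=\{x:\|c(x)\|\le R\}$ is nonempty and compact. On a bounded open set $\hat\Ccal_R\supset\Ccal_R$, one has $\sigma_m(\nabla c(x))\ge\sigma_{\min}>0$.
\end{assumption}

Let $L(x,\hat y):=f(x)+c(x)^T\hat y$ be the Lagrangian. On $\hat\Ccal_R$, the least-squares multiplier and Fletcher's augmented Lagrangian with penalty parameter $\rho>0$ are
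\[
y(x):=-\nabla c(x)^\dag\nabla f(x)\quad\text{and}\quad F(x):=f(x)+c(x)^Ty(x)+\rho\|c(x)\|^2.
\]

\begin{assumption}\label{ass.smooth}
On $\hat\Ccal_R$, the function $y$ is $C^2$, and $f+c^Ty$ and $\|c\|^2$ have Lipschitz continuous Hessians. We let $M>0$ be a Lipschitz constant of $\nabla^2F$.
\end{assumption}

Both assumptions are in force throughout this section. A point $x$ is \emph{stationary} if $\nabla L(x,y(x))=0$, and $\Xcal$ denotes the compact set of such points. A zero of $\nabla F$ is called \emph{critical}. The \emph{reduced Hessian} at $x\in\Xcal$ is the restriction of the quadratic form $\nabla^2_{xx}L(x,y(x))$ to $\Null(\nabla c(x)^T)$.

\begin{definition}\label{def.stat}
A point $x$ is $(\epsilon,\zeta)$-stationary if, for some $\hat y\in\R^m$, one has $\|\nabla L(x,\hat y)\|\le\epsilon$ and $d^T\nabla^2_{xx}L(x,\hat y)d\ge-\zeta\|d\|^2$ for all $d\in\Null(\nabla c(x)^T)$. It is second-order stationary if it is $(0,0)$-stationary.
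\end{definition}

\begin{definition}\label{def.MB}
A point $x_*\in\Xcal$ is Morse--Bott if, near $x_*$, the set $\Xcal$ is a $C^1$ submanifold of $\R^n$ whose dimension equals the nullity of the reduced Hessian at $x_*$. It is Morse--Bott for $F$ if, near $x_*$, the critical points form a $C^1$ submanifold whose dimension equals the nullity of $\nabla^2F(x_*)$.
\end{definition}

A stationary point with a nonsingular reduced Hessian is isolated, and hence Morse--Bott. For orientation, we note that a local minimizer is Morse--Bott exactly when, on the feasible set, $f$ grows quadratically with the distance to the nearby minimizers~\cite{RB}. Our proofs do not use this equivalence.

The method of~\cite{GEB} is stated as Algorithm~\ref{alg.GE}. Its line-search parameters are arbitrary in all that follows.

\begin{algorithm}[ht]
\caption{Gradient-Eigenstep algorithm \cite[Algorithms 1--3]{GEB}}\label{alg.GE}
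\begin{algorithmic}[1]
\Require $x^0\in\Ccal_R$; tolerances $\epsilon,\zeta>0$; parameters $t,t_H>0$, $\tau,\tau_H,\eta\in(0,1)$, and $\eta_H\in(0,\frac12)$
\For{$i=0,1,2,\dots$}
\State set $g^i\gets\nabla F(x^i)$
\If{$\|g^i\|>\epsilon$} \Comment{gradient step}
\State set $x^{i+1}\gets x^i-ag^i$ for the largest $a\in\{t\tau^j\}_{j\ge0}$ such that
\Statex \hspace{5em} $x^{i+1}\in\Ccal_R$ and $F(x^i)-F(x^{i+1})\ge\eta a\|g^i\|^2$
\ElsIf{$\lambda_n(\nabla^2F(x^i))<-\zeta$} \Comment{eigenstep}
\State choose a unit vector $d$ with $d^T\nabla^2F(x^i)d<-\zeta$ and $d^Tg^i\le0$
\State set $x^{i+1}\gets x^i+ad$ for the largest $a\in\{t_H\tau_H^j\}_{j\ge0}$ such that
\Statex \hspace{5em} $x^{i+1}\in\Ccal_R$ and $F(x^i)-F(x^{i+1})\ge-\eta_Ha^2d^T\nabla^2F(x^i)d$
\Else
\State \Return $x^i$
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

We use a local and a global penalty threshold. For $x\in\Xcal$, let
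\begin{equation}\label{eq.thresholds}
\rho_*(x):=\tfrac12\lambda_1\!\left(\nabla c(x)^\dag\,\nabla^2_{xx}L(x,y(x))\,(\nabla c(x)^\dag)^T\right),
\quad\text{and let}\quad
\bar\rho:=\max_{x\in\Ccal_R}\frac{\|\nabla y(x)\|}{2\sigma_{\min}}.
\end{equation}
The first lemma relates $F$ to problem~\eqref{eq.problem}. Its computations are essentially those in~\cite{CGR,Estrin,GEB}.

\begin{lemma}\label{lem.fletcher}
The following hold.
\begin{enumerate}
\item[(a)] A feasible point is critical if and only if it is stationary. Moreover, there is $\omega>0$ with the following two properties at every $x\in\Ccal_R$. First, $\|\nabla F(x)\|\le\omega\|\nabla L(x,\hat y)\|$ for all $\hat y$. Second, if $\|\nabla F(x)\|\le\epsilon$ and $\lambda_n(\nabla^2F(x))\ge-\zeta$, then $x$ is $(\epsilon+\omega\|c(x)\|,\zeta+\omega\|c(x)\|)$-stationary.
\item[(b)] Let $x_*\in\Xcal$, $A:=\nabla c(x_*)$, $H:=\nabla^2_{xx}L(x_*,y(x_*))$, and $\mathcal N:=I-AA^\dag$. Then
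\begin{equation}\label{eq.block}
\nabla^2F(x_*)=\mathcal NH\mathcal N+A\left(2\rho I-A^\dag H(A^\dag)^T\right)A^T.
\end{equation}
If $\rho>\rho_*(x_*)$, then the critical and stationary points near $x_*$ coincide, $x_*$ is Morse--Bott if and only if it is Morse--Bott for $F$, and $x_*$ is second-order stationary if and only if $\nabla^2F(x_*)\succeq0$.
\item[(c)] If $\rho>\bar\rho$, then $\rho>\rho_*(x)$ for all $x\in\Xcal$. Moreover, with $\nu:=2\sigma_{\min}(\rho-\bar\rho)$, one has on $\Ccal_R$ that
\begin{equation}\label{eq.inward}
((\nabla c)c)^T\nabla F\ge\nu\sigma_{\min}\|c\|^2\quad\text{and}\quad\|\nabla F\|\ge\nu\|c\|.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
With the derivatives of $L$ evaluated at $(x,y(x))$, differentiation gives
\begin{align}
\nabla F&=\nabla_xL+(\nabla y+2\rho\nabla c)c,\label{eq.grad}\\
\nabla^2F&=\nabla^2_{xx}L+\nabla y\nabla c^T+\nabla c\nabla y^T+2\rho\nabla c\nabla c^T+\sum_{j\in[m]}[c]_j\left(\nabla^2[y]_j+2\rho\nabla^2[c]_j\right).\label{eq.hess}
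\end{align}
The vector $y(x)$ minimizes $\|\nabla_xL(x,\cdot)\|$, and the three middle terms in \eqref{eq.hess} vanish as quadratic forms on $\Null(\nabla c^T)$. Part (a) therefore follows from compactness of $\Ccal_R$.

Differentiating the identity $\nabla c^T\nabla_xL=0$ at $x_*$ gives $A^T(H+A\nabla y(x_*)^T)=0$, that is, $\nabla y(x_*)=-H(A^\dag)^T$. Substitution into \eqref{eq.hess} yields \eqref{eq.block}. The same identity and \eqref{eq.grad} give
\[
\nabla c^\dag\nabla F=(2\rho I+\nabla c^\dag\nabla y)c.
\]
At $x_*$, the matrix in parentheses equals $2\rho I-A^\dag H(A^\dag)^T$, which is positive definite if $\rho>\rho_*(x_*)$. It is then nonsingular near $x_*$, so nearby critical points are feasible. The two terms in \eqref{eq.block} act on the orthogonal subspaces $\Null(A^T)$ and $\Range(A)$, and the rest of (b) follows.

For (c), note that $2\rho_*(x_*)\le\|A^\dag\nabla y(x_*)\|\le2\bar\rho$. With $p:=(\nabla c)c$, equation \eqref{eq.grad} gives $p^T\nabla F\ge\|p\|(2\rho\|p\|-\|\nabla y\|\|c\|)\ge\nu\|p\|\|c\|$. This implies both inequalities in \eqref{eq.inward}.
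\end{proof}

For $x\in\Xcal$, let $\beta_*(x)$ be the smallest absolute value of a nonzero eigenvalue of $\nabla^2F(x)$, or $\infty$ if there is none. The next lemma is the source of the gap.

\begin{lemma}\label{lem.alternative}
Let $x_*\in\Xcal$ and $\rho>0$.
\begin{enumerate}
\item[(a)] Suppose that $x_*$ is Morse--Bott for $F$, and let $\beta\in(0,\beta_*(x_*))$. Then the critical set has tangent space $\Null(\nabla^2F(x_*))$ at $x_*$. For every $x$ near $x_*$, there is a critical point $\bar x$ such that
\begin{equation}\label{eq.loj}
\beta\|x-\bar x\|\le\|\nabla F(x)\|\quad\text{and}\quad2\beta|F(x)-F(x_*)|\le\|\nabla F(x)\|^2.
\end{equation}
If also $\nabla^2F(x_*)\succeq0$, then $x_*$ and $\bar x$ are local minimizers of $F$, and
\begin{equation}\label{eq.curv}
\lambda_n(\nabla^2F(x))\ge-(M/\beta)\|\nabla F(x)\|.
\end{equation}
\item[(b)] Suppose that $x_*$ is not Morse--Bott for $F$. Then there are $C_0\ge1$ and points $w_\epsilon$, defined for all small $\epsilon>0$, such that $w_\epsilon\to x_*$ as $\epsilon\to0$ and
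\begin{equation}\label{eq.flat}
2\epsilon\le\|\nabla F(w_\epsilon)\|\le4\epsilon\quad\text{and}\quad\|\nabla^2F(w_\epsilon)\nabla F(w_\epsilon)\|\le C_0\|\nabla F(w_\epsilon)\|^{3/2}.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Let $B_*:=\nabla^2F(x_*)$ and $Z:=\Null(B_*)$. Let $P$ be the orthogonal projection onto $Z$, and let $Q:=I-P$. By the implicit function theorem, the solutions of $Q\nabla F(x)=0$ near $x_*$ are the points
\[
\chi(z):=x_*+z+h(z),
\]
where $h$ is a $C^1$ map from a ball about $0$ in $Z$ into $Z^\perp$, with $h(0)=0$. Writing $B(z):=\nabla^2F(\chi(z))$, one has $Dh(z)=-(QB(z)|_{Z^\perp})^{-1}QB(z)|_Z$. Thus $Dh(0)=0$ and, on a small enough ball, $Dh$ is Lipschitz. Define
\[
G(z):=\nabla F(\chi(z))\in Z,\quad\text{so that}\quad DG(z)=B(z)D\chi(z).
\]
Then $G(0)=0$, $DG(0)=0$, and $DG$ is Lipschitz with some constant $\ell>0$. The critical points near $x_*$ are the points $\chi(z)$ with $G(z)=0$. A submanifold of dimension $\dim Z$ contained in the image of $\chi$ is relatively open in it. Hence $x_*$ is Morse--Bott for $F$ if and only if $G$ vanishes near $0$.

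Consider (a). The tangent space is $\Range(D\chi(0))=Z$, and $F\circ\chi$ is constant near $0$. For $x$ near $x_*$, let $\bar x:=\chi(P(x-x_*))$ and $u:=x-\bar x\in Z^\perp$. Taylor expansion about $\bar x$ shows that, as $x\to x_*$,
\[
\nabla F(x)=B_*u+o(\|u\|)\quad\text{and}\quad F(x)-F(x_*)=\tfrac12u^TB_*u+o(\|u\|^2).
\]
If $u=0$, then \eqref{eq.loj} is trivial. Otherwise it follows from $\|B_*u\|\ge\beta_*(x_*)\|u\|$ and $\beta<\beta_*(x_*)$. If $B_*\succeq0$, then the second expansion gives $F\ge F(x_*)=F(\bar x)$ near $x_*$. So $\bar x$ is a local minimizer and $\nabla^2F(\bar x)\succeq0$. Now \eqref{eq.curv} follows from Lipschitz continuity of $\nabla^2F$ and \eqref{eq.loj}.

Consider (b). The function $\psi(r):=\max_{\|z\|\le r}\|G(z)\|$ is continuous and nondecreasing, and $0<\psi(r)\le\ell r^2/2$ for small $r>0$. Let $s:=3\epsilon$. For small $\epsilon$, choose $r$ with $\psi(r)=s$, and choose $\hat z$ with $\|\hat z\|\le r$ and $\|G(\hat z)\|=s$. Then $r\to0$ as $\epsilon\to0$, and $a:=\sqrt{2s/\ell}\le r$. With $z':=(1-a/r)\hat z$, the ball $\Ball(z',a)$ in $Z$ contains $\hat z$ and lies in $\Ball(0,r)$. For every unit vector $e\in Z$, it follows that
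\[
a\|DG(z')e\|\le\|G(z'+ae)\|+\|G(z')\|+\tfrac12\ell a^2\le3s.
\]
Consequently,
\begin{equation}\label{eq.landau}
\|DG(\hat z)\|\le3s/a+\ell a=\Ocal(\sqrt s).
\end{equation}

We now move $\chi(\hat z)$ slightly so that the gradient nearly lies in $\Range(D\chi(\hat z))$. As $\epsilon\to0$, the linear map $(p,u)\mapsto D\chi(\hat z)p-B(\hat z)u$ from $Z\times Z^\perp$ to $\R^n$ converges to the isomorphism $(p,u)\mapsto p-B_*u$. Since $G(\hat z)\in Z$, the equation
\[
D\chi(\hat z)p-B(\hat z)u=G(\hat z)
\]
has a solution with $p=G(\hat z)+o(s)$ and $u=o(s)$. Let $w_\epsilon:=\chi(\hat z)+u$. Then
\[
\nabla F(w_\epsilon)=G(\hat z)+B(\hat z)u+\Ocal(s^2)=D\chi(\hat z)p+\Ocal(s^2),
\]
and this vector has norm $(1+o(1))s$. Moreover, $\nabla^2F(w_\epsilon)\nabla F(w_\epsilon)=DG(\hat z)p+\Ocal(s^2)$, which is $\Ocal(s^{3/2})$ by \eqref{eq.landau}.
\end{proof}

A run started at $w_\epsilon$ need not be slow. Negative curvature, or a large value of $t$, can amplify small components of the gradient exponentially. In addition, the line search makes the iteration discontinuous. We therefore construct a slow orbit of the fixed-step iteration by solving a boundary value problem, and then verify that the line search accepts each of its steps.

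\begin{lemma}\label{lem.slow}
Let $\rho>0$, and suppose that $x_*\in\Xcal$ is not Morse--Bott for $F$. Then for all small $\epsilon$ there is an initial point, tending to $x_*$ as $\epsilon\to0$, from which Algorithm~\ref{alg.GE} begins with $\Omega(\epsilon^{-1/2})$ consecutive gradient steps, whatever the value of $\zeta$.
\end{lemma}

\begin{proof}
Let $w:=w_\epsilon$ be as in \eqref{eq.flat}, and let $g:=\nabla F(w)$, $s:=\|g\|$, and $B:=\nabla^2F(w)$. Define
\[
C_1:=C_0+2M,\qquad b:=\frac{1-\eta}{24C_1},\qquad T:=\left\lfloor\frac{b}{t\sqrt s}\right\rfloor=\Omega(\epsilon^{-1/2}).
\]
Since $c(x_*)=0$, the ball $\Ball(w,2b\sqrt s)$ lies in $\Ccal_R$ for small $\epsilon$.

We begin with a linear estimate. Let $\Pi$ be the orthogonal projection onto the span of the eigenvectors of $I-tB$ with eigenvalues in $[-1,1]$. Given $p^0,\dots,p^{T-1}$ and prescribed values of $\Pi u^0$ and $(I-\Pi)u^T$, the recursion $u^{i+1}=(I-tB)u^i+p^i$ has a unique solution. This solution is linear in the data and satisfies
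\begin{equation}\label{eq.bvp}
\max_{0\le i\le T}\|u^i\|\le\|\Pi u^0\|+\|(I-\Pi)u^T\|+\sum_{j=0}^{T-1}\|p^j\|.
\end{equation}
(In this proof, a superscript $T$ on $u$, $v$, or $e$ is an index.) To see this, compute $\Pi u^i$ forward from index $0$, which involves $p^j$ for $j<i$. Compute $(I-\Pi)u^i$ backward from index $T$, which involves $p^j$ for $j\ge i$. Both computations apply only operators of norm at most one.

Next, we construct the orbit. Given vectors $u^i\in\Ball(0,b\sqrt s)$ for $0\le i\le T$, let
\[
x^i:=w-itg+u^i\quad\text{and}\quad e^i:=\nabla F(x^i)-g-Bu^i.
\]
Since $Tts\le b\sqrt s$, one has $\|x^i-w\|\le2b\sqrt s$. By Taylor's theorem and \eqref{eq.flat},
\begin{equation}\label{eq.ei}
\|e^i\|\le Tt\|Bg\|+\tfrac12M(2b\sqrt s)^2\le C_0bs+2Mb^2s\le C_1bs.
\end{equation}
The relation $x^{i+1}=x^i-t\nabla F(x^i)$ is equivalent to $u^{i+1}=(I-tB)u^i-te^i$. Map $(u^i)$ to the solution of the linear recursion with $p^i=-te^i$ and zero boundary data. This map is continuous. By \eqref{eq.bvp} and \eqref{eq.ei}, each vector in its output has norm at most $TtC_1bs\le b\sqrt s$. By Brouwer's theorem it has a fixed point. For this fixed point, $x^{i+1}=x^i-tg^i$ for $i<T$, where $g^i:=\nabla F(x^i)$.

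We claim that the gradients along this orbit are nearly constant. Let $v^i:=g^i-g=Bu^i+e^i$ and $V:=\max_{0\le i\le T}\|v^i\|$. Since $\Pi$ commutes with $B$, the boundary conditions give $\Pi v^0=\Pi e^0$ and $(I-\Pi)v^T=(I-\Pi)e^T$. Also, $g^{i+1}=(I-tB_i)g^i$, where $B_i$ is the average of $\nabla^2F$ over the segment $[x^i,x^{i+1}]$ and so $\|B_i-B\|\le2Mb\sqrt s$. Thus
\[
v^{i+1}=(I-tB)v^i-tBg-t(B_i-B)g^i.
\]
A second application of \eqref{eq.bvp} gives
\[
V\le2C_1bs+C_0bs+2Mb^2(s+V)\le3C_1bs+\tfrac12V.
\]
Hence $V\le6C_1bs=(1-\eta)s/4$. It follows that
\[
\epsilon<\tfrac34s\le\|g^i\|\le\tfrac54s\quad\text{and}\quad\|g^{i+1}-g^i\|\le(1-\eta)\|g^i\|.
\]
Finally, the error bound for the trapezoidal rule shows that, for small $\epsilon$ and all $i<T$,
\[
F(x^i)-F(x^{i+1})\ge\frac t2\langle g^i+g^{i+1},g^i\rangle-\frac{Mt^3}{12}\|g^i\|^3
\ge t\|g^i\|^2\left(\frac{1+\eta}2-\frac{Mt^2}{12}\|g^i\|\right)\ge\eta t\|g^i\|^2.
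\]
Therefore Algorithm~\ref{alg.GE}, started at $x^0$, takes a gradient step and accepts the first trial step size $t$ in each of its first $T$ iterations.
\end{proof}

We make two observations about Lemma~\ref{lem.slow}. First, the slow behavior is not caused by the stopping test: by Lemma~\ref{lem.fletcher}(a), none of these iterates has $\|\nabla L(x^i,\hat y)\|\le\epsilon/\omega$ for any $\hat y$. Second, the problem is fixed but the initial point depends on $\epsilon$. The lemma thus rules out bounds that are uniform over nearby initial points, which is the kind proved in~\cite{CGR}. We formalize this notion as follows.

\begin{definition}\label{def.LL}
Algorithm~\ref{alg.GE} is local-linearly convergent at $x_*\in\Xcal$ if, for every neighborhood $\mathcal U$ of $x_*$, there are positive constants $r_0$, $\bar\epsilon$, and $C$ such that the following holds. For all $x^0\in\Ball(x_*,r_0)$ and $\epsilon\in(0,\bar\epsilon]$, the run with $\zeta=\sqrt\epsilon$ stops within $C\log(1/\epsilon)$ iterations at a point $x\in\mathcal U$ with $\|\nabla L(x,y(x))\|\le C\epsilon$.
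\end{definition}

To express the rate, given $0<\beta<\Lambda$, let
\begin{equation}\label{eq.q}
\underline t:=\max\left\{t\tau^j:\ j\in\{0,1,\dots\},\ t\tau^j\le2(1-\eta)/\Lambda\right\}\quad\text{and}\quad q:=2\eta\beta\underline t\in(0,1).
\end{equation}
If $x_*\in\Xcal$ and $\Lambda>\|\nabla^2F(x_*)\|$, then Taylor's theorem shows that the step size $\underline t$ is acceptable at all points near $x_*$. Gradient steps from such points therefore satisfy
\begin{equation}\label{eq.decrease}
F(x^i)-F(x^{i+1})\ge\eta\underline t\|g^i\|^2.
\end{equation}

We can now prove the first main theorem.

\begin{theorem}\label{th.local}
Suppose that Assumptions~\ref{ass.basic} and~\ref{ass.smooth} hold, and let $x_*\in\Xcal$ and $\rho>0$. Then Algorithm~\ref{alg.GE} is local-linearly convergent at $x_*$ if and only if $x_*$ is a Morse--Bott second-order stationary point and $\rho>\rho_*(x_*)$. More precisely, the following hold when $\rho>\rho_*(x_*)$.
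\begin{enumerate}
\item[(a)] Let $x_*$ be Morse--Bott and second-order stationary, and let $\beta\in(0,\beta_*(x_*))$ and $\Lambda>\|\nabla^2F(x_*)\|$. There is $r_0>0$ such that, if $x^0\in\Ball(x_*,r_0)$ and $\zeta\ge\epsilon^{2/3}$, then the algorithm takes only gradient steps. If $\|g^0\|>\epsilon$, their number is at most
\begin{equation}\label{eq.T}
\left\lceil\log_{\frac1{1-q}}\frac{\|g^0\|^2}{q\epsilon^2}\right\rceil.
\end{equation}
The output is $(\Ocal(\epsilon),\Ocal(\epsilon))$-stationary and lies within $\epsilon/\beta$ of a local minimizer of \eqref{eq.problem}. If the reduced Hessian at $x_*$ is positive definite, then $\zeta>0$ may be arbitrary.
\item[(b)] If $x_*$ is not Morse--Bott, then for every neighborhood of $x_*$ and all small $\epsilon$, some initial point in that neighborhood requires $\Omega(\epsilon^{-1/2})$ iterations.
\end{enumerate}
\end{theorem}

\begin{proof}
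Part (b) follows from Lemmas~\ref{lem.fletcher}(b) and~\ref{lem.slow}.

Consider (a). By Lemmas~\ref{lem.fletcher}(b) and~\ref{lem.alternative}(a), there is a ball $\Ball(x_*,r)\subset\Ccal_R$ on which \eqref{eq.loj}, \eqref{eq.curv}, and \eqref{eq.decrease} hold, the points $\bar x$ are feasible local minimizers of $F$, and
\[
F\ge F(x_*),\qquad\|\nabla^2F\|\le\Lambda,\qquad(M/\beta)\|\nabla F\|\le\|\nabla F\|^{2/3}.
\]
No eigenstep is taken in this ball, since there $\|\nabla F\|\le\epsilon$ implies $\lambda_n(\nabla^2F)\ge-\epsilon^{2/3}\ge-\zeta$. If the reduced Hessian is positive definite, then we may also arrange that $\nabla^2F\succ0$ on the ball, which excludes eigensteps for every $\zeta$. Let
\[
r_1:=\frac r{1+t\Lambda}\quad\text{and}\quad r_0:=\frac{r_1}{1+\eta^{-1}\sqrt{\Lambda/\beta}},
\]
and write $\Delta_i:=F(x^i)-F(x_*)$.

Suppose that $x^0,\dots,x^i\in\Ball(x_*,r_1)$ and that a step is taken from $x^i$. Since $\|g^i\|\le\Lambda r_1$, one has $x^{i+1}\in\Ball(x_*,r)$, so $\Delta_{i+1}\ge0$. For $j\le i$, the line search and \eqref{eq.loj} give
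\[
\eta\sqrt{2\beta\Delta_j}\,\|x^{j+1}-x^j\|\le\eta\|g^j\|\|x^{j+1}-x^j\|\le\Delta_j-\Delta_{j+1}\le2\sqrt{\Delta_j}\left(\sqrt{\Delta_j}-\sqrt{\Delta_{j+1}}\right).
\]
Divide by $\sqrt{\Delta_j}>0$, sum over $j$, and use $\Delta_0\le\frac12\Lambda\|x^0-x_*\|^2$ to obtain
\begin{equation}\label{eq.length}
\|x^{i+1}-x^0\|\le\eta^{-1}\sqrt{\Lambda/\beta}\,\|x^0-x_*\|.
\end{equation}
Thus $x^{i+1}\in\Ball(x_*,r_1)$, and by induction all iterates lie in this ball.

By \eqref{eq.loj} and \eqref{eq.decrease}, one has $\Delta_{i+1}\le(1-q)\Delta_i$. If a step is taken from $x^i$, then
\[
\eta\underline t\epsilon^2<\Delta_i\le(1-q)^i\|g^0\|^2/(2\beta),
\]
which proves \eqref{eq.T}. By \eqref{eq.loj}, the output $x$ lies within $\epsilon/\beta$ of $\bar x$, which is a local minimizer of \eqref{eq.problem} because $F=f$ on the feasible set. In particular, $\|c(x)\|=\Ocal(\epsilon)$. The stationarity claim now follows from \eqref{eq.curv} and Lemma~\ref{lem.fletcher}(a).

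Part (a) and \eqref{eq.length} prove the ``if'' statement. Conversely, suppose that the algorithm is local-linearly convergent at $x_*$. By Lemma~\ref{lem.slow}, $x_*$ is Morse--Bott for $F$. Also $\nabla^2F(x_*)\succeq0$, since otherwise the algorithm could not stop near $x_*$ for small $\epsilon$. By \eqref{eq.curv}, a run started at any nearby critical point stops immediately, for every $\epsilon$. Definition~\ref{def.LL} then forces all nearby critical points to be feasible. Comparing tangent spaces gives
\[
\Null(\nabla^2F(x_*))\subseteq\Null(\nabla c(x_*)^T).
\]
Hence the second term in \eqref{eq.block} is positive definite on $\Range(\nabla c(x_*))$, that is, $\rho>\rho_*(x_*)$. By Lemma~\ref{lem.fletcher}(b), $x_*$ is Morse--Bott and second-order stationary.
\end{proof}

The choices $\eta=\frac12$ and $t\le1/\Lambda$ give $q=\beta t$, and \eqref{eq.T} then has the order $(\beta t)^{-1}\log(1/\epsilon)$ found in \cite[Theorem~2.1]{CGR}. The penalty threshold in that theorem is at least $2\bar\rho$, whereas $\rho_*(x_*)\le\bar\rho$. On the other hand, its neighborhood is explicit and ours is not.

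We next dispense with the neighborhood. This requires a version of \cite[Lemmas~3.2 and~3.4]{GEB} for the threshold $\bar\rho$.

\begin{lemma}\label{lem.steps}
Let $\rho>\bar\rho$. There is $\gamma>0$ such that, for all $x^0\in\Ccal_R$, $\epsilon\in(0,\nu R/2]$, and $\zeta>0$, each gradient step decreases $F$ by at least $\gamma\|g^i\|^2$ and each eigenstep decreases $F$ by at least $\gamma\min\{1,\zeta\}^3$. The algorithm stops at an $(\Ocal(\epsilon),\zeta+\Ocal(\epsilon))$-stationary point.
\end{lemma}

\begin{proof}
The first two derivatives of $F$ and $\|c\|^2$ are bounded on a compact neighborhood of $\Ccal_R$. Hence the decrease test for gradient steps holds for all $a$ below a threshold independent of $x^i$. By \eqref{eq.inward}, for a constant $C$ and all $a$ below another such threshold,
\[
\|c(x^i-ag^i)\|^2\le(1-2a\nu\sigma_{\min})\|c(x^i)\|^2+Ca^2\le(1-2a\nu\sigma_{\min})R^2+Ca^2\le R^2.
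\]
So the accepted gradient step sizes are bounded away from zero.

At an eigenstep, \eqref{eq.inward} gives $\|c(x^i)\|\le R/2$, so a ball of fixed radius about $x^i$ lies in $\Ccal_R$. Within it,
\[
F(x^i+ad)-F(x^i)\le\tfrac12a^2d^T\nabla^2F(x^i)d+\tfrac16Ma^3,
\]
and the decrease test holds once $a\le3(1-2\eta_H)\zeta/M$. The accepted step size is thus $\Omega(\min\{1,\zeta\})$, which gives the stated decrease. Since $F$ is bounded on $\Ccal_R$, the algorithm stops. The last claim follows from \eqref{eq.inward} and Lemma~\ref{lem.fletcher}(a).
\end{proof}

Let $T(\epsilon,\zeta)$ be the largest number of steps taken by Algorithm~\ref{alg.GE} on the given problem, over all $x^0\in\Ccal_R$ and all admissible choices of the directions $d$. Our second main theorem is the following.

\begin{theorem}\label{th.global}
Suppose that Assumptions~\ref{ass.basic} and~\ref{ass.smooth} hold and that $\rho>\bar\rho$.
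\begin{enumerate}
\item[(a)] Suppose that every stationary point is Morse--Bott. Then $J:=|f(\Xcal)|$ is finite and $\inf_\Xcal\beta_*>0$. For any $\beta\in(0,\inf_\Xcal\beta_*)$ and $\Lambda>\max_\Xcal\|\nabla^2F\|$, there is a constant $T_0$ such that, with $q$ as in \eqref{eq.q},
\begin{equation}\label{eq.global}
T(\epsilon,\zeta)\le T_0+4J\log_{1+q}(1/\epsilon)\quad\text{for all small $\epsilon$ and all $\zeta\ge\epsilon^{2/3}$.}
\end{equation}
If some stationary point is not second-order stationary, then also $T(\epsilon,\zeta)=\Omega(\log(1/\epsilon))$.
\item[(b)] Otherwise, $T(\epsilon,\zeta)=\Omega(\epsilon^{-1/2})$ for all small $\epsilon$ and all $\zeta>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (b) follows from Lemma~\ref{lem.fletcher}(c) and Theorem~\ref{th.local}(b).

Consider (a). By Lemma~\ref{lem.fletcher}, $\Xcal$ is the set of critical points in $\Ccal_R$, and each of them is Morse--Bott for $F$. By \eqref{eq.loj}, $f=F$ is locally constant on the compact set $\Xcal$, so $J<\infty$. The nullity of $\nabla^2F$ on $\Xcal$ equals the local dimension of $\Xcal$ and is therefore locally constant. Thus $\beta_*$ is continuous on $\Xcal$ and has a positive minimum.

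Each $x_*\in\Xcal$ has an open neighborhood on which \eqref{eq.loj} and \eqref{eq.decrease} hold. By compactness, there is $\alpha\in(0,1]$ such that these neighborhoods cover $\{x\in\Ccal_R:\|\nabla F(x)\|\le\alpha\}$. Let $\epsilon\le\min\{\alpha,\nu R/2\}$. By Lemma~\ref{lem.steps}, the number of steps with $\|g^i\|>\alpha$ is at most $(\max_{\Ccal_R}F-\min_{\Ccal_R}F)/(\gamma\alpha^2)$.

Assign each remaining step $i$ to a value $v\in f(\Xcal)$ for which $\Delta_i:=F(x^i)-v$ satisfies $2\beta|\Delta_i|\le\|g^i\|^2$. Fix $v$ and let $e:=\epsilon^2/(2\beta)$. A gradient step assigned to $v$ has $|\Delta_i|\le e/\epsilon^2$. By \eqref{eq.decrease}, it decreases $F$ by at least $q\max\{e,|\Delta_i|\}$. Since $F$ never increases along the run, the number of these steps is at most
\begin{align*}
1+\log_{1/(1-q)}(\epsilon^{-2})&\quad\text{with }\Delta_i>e,\\
1+2/q&\quad\text{with }|\Delta_i|\le e,\\
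\text{and}\quad1+\log_{1+q}(\epsilon^{-2})&\quad\text{with }\Delta_i<-e.
\end{align*}
An eigenstep assigned to $v$ has $|\Delta_i|\le e$ and, by Lemma~\ref{lem.steps}, decreases $F$ by at least $\gamma\epsilon^2$. So there are at most $1+1/(\beta\gamma)$ of them. Summing over $v$ and using $1/(1-q)\ge1+q$ gives \eqref{eq.global}.

Finally, suppose that $x_*\in\Xcal$ is not second-order stationary. Then $\nabla^2F(x_*)$ has a unit eigenvector $d$ with eigenvalue below $-\beta$. For $x^0:=x_*+(\epsilon/\beta)d$ and small $\epsilon$, one has $F(x^0)<F(x_*)-e$. By monotonicity and \eqref{eq.loj}, every iterate in a fixed small ball about $x_*$ has $\|g^i\|>\epsilon$. Each step from this ball is thus a gradient step, and it multiplies the distance to $x_*$ by at most $1+t\Lambda$. Leaving the ball takes $\Omega(\log(1/\epsilon))$ steps.
\end{proof}

The condition $\zeta\ge\epsilon^{2/3}$ costs little. Any pair of tolerances is met by running with $\min\{\epsilon,\zeta^{3/2}\}$ in place of $\epsilon$, which in case (a) takes $\Ocal(\log(1/\epsilon)+\log(1/\zeta))$ steps. A standard instance of case (a) is the minimization of $\operatorname{trace}(X^TAX)$ subject to $X^TX=I$, for any symmetric $A$. If $X$ has at least two columns, then no minimizer is isolated, so \cite[Theorem~2.1]{CGR} does not apply.

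We close this section by examining the exponent. At a local minimizer of a smoother problem, the gap is wider.

\begin{proposition}\label{prop.twothirds}
Suppose in addition that $f$ and $c$ are $C^5$. If $x_*$ is a local minimizer of \eqref{eq.problem} that is not Morse--Bott and $\rho>\rho_*(x_*)$, then Theorem~\ref{th.local}(b) holds with $\Omega(\epsilon^{-2/3})$.
\end{proposition}

\begin{proof}
We first show that $x_*$ is a local minimizer of $F$. Let $x$ be near $x_*$, and let $x'$ be a nearest feasible point to $x$. Then $x-x'\in\Range(\nabla c(x'))$, which is orthogonal to $\nabla F(x')$. By \eqref{eq.block} and continuity, $F$ has nonnegative curvature along $[x',x]$. Hence $F(x)\ge F(x')=f(x')\ge f(x_*)$.

Use the notation of the proof of Lemma~\ref{lem.alternative}. Now $G$ is $C^3$, and it is the gradient of $\varphi:=F\circ\chi$ because $G(z)\in Z$ while $Dh(z)$ maps into $Z^\perp$. Since $\varphi$ has a local minimum at $0$ with zero Hessian, its third derivative vanishes there. Thus $\|G(z)\|\le\ell'\|z\|^3$ near $0$ for some $\ell'>0$.

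Let $s:=5\epsilon$, choose $r$ and $\hat z$ as before, and let $a:=(s/\ell')^{1/3}\le r$ and $z':=(1-a/r)\hat z$. The quadratic Taylor polynomial of $G$ at $z'$ is $\Ocal(s)$ on $\Ball(z',a)$. By rescaling and equivalence of norms on quadratic polynomials, its derivative is $\Ocal(s/a)$ on $\Ball(z',2a)$. The same is true of $DG$, since the remainder is $\Ocal(a^2)=\Ocal(s/a)$. Therefore $s/2\le\|G\|\le2s$ on $\Ball(\hat z,ba)$ for a constant $b\in(0,1]$.

For $x=\chi(z)+u$ near $x_*$ with $u\in Z^\perp$, one has
\[
F(x)=\varphi(z)+\tfrac12u^TB_*u+o(\|u\|^2)\quad\text{and}\quad\nabla F(x)=G(z)+B_*u+o(\|u\|).
\]
Here $B_*$ is positive definite on $Z^\perp$ and $G(z)\perp B_*u$. Hence $F(x)\ge\varphi(z)$ and $\|\nabla F(x)\|\ge\frac12\|G(z)\|$. With $x^0:=\chi(\hat z)$, it follows that
\begin{equation}\label{eq.tube}
\|\nabla F(x)\|>\epsilon\quad\text{and}\quad F(x^0)-F(x)\le2s\|x-x^0\|\quad\text{for all }x\in\Ball(x^0,ba).
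\end{equation}
Let $\Lambda>\|B_*\|$ and $a':=ba/(2+2t\Lambda)$, and take $\epsilon$ so small that $ts\le ba/2$. Suppose that $x^0,\dots,x^{i-1}\in\Ball(x^0,a')$. Then the first $i$ steps are gradient steps, and $\|x^i-x^0\|\le a'+t(s+\Lambda a')\le ba$. The line search and \eqref{eq.tube} give
\[
\|x^i-x^0\|^2\le i\sum_{j<i}\|x^{j+1}-x^j\|^2\le\frac{it}\eta\left(F(x^0)-F(x^i)\right)\le\frac{2its}\eta\|x^i-x^0\|.
\]
So leaving $\Ball(x^0,a')$ takes at least $\eta a'/(2ts)=\Omega(\epsilon^{-2/3})$ steps.
\end{proof}

\begin{proposition}\label{prop.sharp}
The exponent $1/2$ in Theorems~\ref{th.local} and~\ref{th.global} and the exponent $2/3$ in Proposition~\ref{prop.twothirds} cannot be increased.
\end{proposition}

\begin{proof}
Let $n=2$, $c(x)=\|x\|^2-1$, $R=\frac12$, and $f(x)=|[x]_1|^p$ with $p\in\{3,4\}$. Then $y=-pf/(2\|x\|^2)$, so Assumptions~\ref{ass.basic} and~\ref{ass.smooth} hold. Take $\rho>\bar\rho$. The stationary points are $(\pm1,0)$, which have nonsingular reduced Hessians, and the minimizers $(0,\pm1)$, which are not Morse--Bott.

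Near the minimizers, \eqref{eq.inward} and \eqref{eq.grad} show that both $|c|$ and $\|\nabla_xL\|=p|[x]_1|^{p-1}|[x]_2|/\|x\|$ are $\Ocal(\|\nabla F\|)$. Also, $|F|=\Ocal(|[x]_1|^p+c^2)$. Together with \eqref{eq.loj} at $(\pm1,0)$ and compactness, this gives
\[
\min\{|F|,|F-1|\}=\Ocal\big(\|\nabla F\|^{p/(p-1)}\big)\quad\text{on }\Ccal_R.
\]
By Lemma~\ref{lem.steps}, the number of gradient steps with $s<\|g^i\|\le2s$ is $\Ocal(1+s^{-(p-2)/(p-1)})$. For $\zeta\ge\epsilon^{2/3}$, the number of eigensteps obeys the same bound with $s=\epsilon$. Summing over the values $s=2^j\epsilon$ below $\max_{\Ccal_R}\|\nabla F\|$ gives $T(\epsilon,\zeta)=\Ocal(\epsilon^{-(p-2)/(p-1)})$.
\end{proof}

\section{Application: Progressive Sampling}\label{sec.sampling}

Suppose now that $f$ and $c$ are averages of $N$ terms $f_i$ and $c_i$. For nonempty $\Scal\subseteq[N]$, consider
\begin{equation}\label{eq.sampled}
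\min_{x\in\R^n}\ f_\Scal(x):=\frac1{|\Scal|}\sum_{i\in\Scal}f_i(x)\quad\text{subject to}\quad c_\Scal(x):=\frac1{|\Scal|}\sum_{i\in\Scal}c_i(x)=0.
\end{equation}
Progressive sampling~\cite{CGR25,CGR} uses sets $\Scal_1\subset\dots\subset\Scal_K=[N]$ with $K\ge2$. Let $F_k$ be Fletcher's augmented Lagrangian for the sample $\Scal_k$, with penalty parameter $\rho_k$. Stage $k$ applies Algorithm~\ref{alg.GE} to $F_k$ from $x_{k-1}$ with tolerances $(\epsilon_k,\zeta_k)$, and returns $x_k$. The last tolerances are $(\epsilon,\zeta)$. As in~\cite{CGR}, the earlier ones do not depend on $(\epsilon,\zeta)$. A \emph{direct solve} performs only the last stage.

\begin{assumption}\label{ass.sampling}
For each $k\in[K]$, problem \eqref{eq.sampled} with $\Scal=\Scal_k$ satisfies Assumptions~\ref{ass.basic} and~\ref{ass.smooth} with a common $R$, and $\rho_k$ exceeds its threshold $\bar\rho$. For each $k<K$, one has $\sup_x\|c_{\Scal_k}(x)-c(x)\|\le R/4$ and $\epsilon_k\le\nu_kR/2$, where $\nu_k$ is the constant of Lemma~\ref{lem.fletcher}(c) for $F_k$.
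\end{assumption}

By \eqref{eq.inward}, this gives $\|c_{\Scal_k}(x_k)\|\le R/2$ and so $\|c_{\Scal_{k+1}}(x_k)\|\le R$. Hence every stage has an admissible initial point whenever the first one does.

Following~\cite{CGR}, we charge $|\Scal_k|$ samples for each step of stage $k$. Let $W_{\rm pro}$ and $W_{\rm dir}$ be the worst-case totals, over admissible initial points, for progressive sampling and for a direct solve. By Lemma~\ref{lem.steps}, the first $K-1$ stages cost at most a number $W_0$ that is independent of $(\epsilon,\zeta)$.

Call a pair $(\tilde f,\tilde c)$ of $C^2$ functions \emph{$\alpha$-close} to $(f,c)$ if $\tilde c$, $\nabla\tilde f$, $\nabla\tilde c$, $\nabla^2\tilde f$, and each $\nabla^2[\tilde c]_j$ are everywhere within $\alpha$ of their counterparts for $(f,c)$. Under the derivative and variance bounds assumed in~\cite{CGR}, the pair $(f_\Scal,c_\Scal)$ is $\alpha$-close with $\alpha$ a constant multiple of $\sqrt{N(N-|\Scal|)}/|\Scal|$; see \cite[Lemma~3.2]{CGR25}.

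The analysis in~\cite{CGR} passes the strong Morse property from the full problem to the sampled ones. That route is closed here, since an arbitrarily small perturbation can destroy the Morse--Bott property. The following lemma suffices instead.

\begin{lemma}\label{lem.warm}
Suppose that $(f,c)$ satisfies Assumption~\ref{ass.basic}. For every $r>0$, there is $\alpha>0$ such that every $(\alpha,\alpha)$-stationary point of every $\alpha$-close pair lies within $r$ of a second-order stationary point of \eqref{eq.problem}.
\end{lemma}

\begin{proof}
Suppose not. Take counterexamples $(\tilde f_j,\tilde c_j,\tilde x_j)$, with multipliers $\hat y_j$, for a sequence $\alpha_j\to0$. Since $\|c(\tilde x_j)\|\le2\alpha_j$, a subsequence of $\{\tilde x_j\}$ converges to a feasible point $x_*$. Along it, $\nabla\tilde c_j(\tilde x_j)\to\nabla c(x_*)$, which has full column rank. Hence $\hat y_j\to y(x_*)$. The Lagrangian Hessians and the projections onto $\Null(\nabla\tilde c_j(\tilde x_j)^T)$ also converge to those of \eqref{eq.problem} at $x_*$. Taking limits in Definition~\ref{def.stat} shows that $x_*$ is second-order stationary, a contradiction.
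\end{proof}

\begin{theorem}\label{th.sampling}
Suppose that Assumption~\ref{ass.sampling} holds, that $\epsilon$ is sufficiently small, and that $\zeta\ge\epsilon^{2/3}$. The following hold, where the constants in $\Ocal(\cdot)$ and $\Omega(\cdot)$ depend only on $f$, $c$, $R$, $\rho_K$, and the line-search parameters.
\begin{enumerate}
\item[(a)] If every stationary point of \eqref{eq.problem} is Morse--Bott, then
\[
W_{\rm dir}=\Ocal(N\log(1/\epsilon))\quad\text{and}\quad W_{\rm pro}\le W_0+\Ocal(N\log(1/\epsilon)).
\]
Otherwise, $W_{\rm dir}=\Omega(N\epsilon^{-1/2})$.
\item[(b)] Suppose only that every second-order stationary point of \eqref{eq.problem} is Morse--Bott. Then there is $\alpha>0$ such that
\[
W_{\rm pro}\le W_0+\Ocal(N\log(1/\epsilon))
\]
whenever the problem of stage $K-1$ is $\alpha$-close to $(f,c)$ and its tolerances are small enough to make $x_{K-1}$ an $(\alpha,\alpha)$-stationary point of it.
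\item[(c)] Suppose that a second-order stationary point $x_*$ of \eqref{eq.problem} is not Morse--Bott. Suppose also that the earlier tolerances exceed the sampling error at $x_*$, in the sense that $\|\nabla F_k(x_*)\|<\epsilon_k$ and $\lambda_n(\nabla^2F_k(x_*))>-\zeta_k$ for all $k<K$. Then $W_{\rm pro}=\Omega(N\epsilon^{-1/2})$.
\end{enumerate}
\end{theorem}

\begin{proof}
One has $W_{\rm dir}=NT(\epsilon,\zeta)$ and $W_{\rm pro}\le W_0+NT(\epsilon,\zeta)$, so (a) follows from Theorem~\ref{th.global}.

For (b), the set of second-order stationary points is compact. It is therefore covered by the interiors of finitely many balls from Theorem~\ref{th.local}(a). For some $r>0$, these balls contain every point within $r$ of the set. Take $\alpha$ from Lemma~\ref{lem.warm}; suitable tolerances for stage $K-1$ exist by Lemma~\ref{lem.steps}. Then $x_{K-1}$ lies in one of the balls, and \eqref{eq.T} bounds the number of steps in stage $K$.

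For (c), every point sufficiently near $x_*$ is admissible for each of the first $K-1$ stages and passes its stopping test. For such an initial point, $x_{K-1}=x_0$. Now apply Theorem~\ref{th.local}(b) to stage $K$.
\end{proof}

The tolerance condition in (c) holds automatically when all $N$ terms are identical. Hence the hypothesis on $(f,c)$ in (b) cannot be weakened.

The strong Morse condition in \cite[Assumption~3.6]{CGR} makes the reduced Hessian definite at every stationary point. It thus falls under the first case of part (a), where a direct solve already has logarithmic complexity. The polynomial bound for a direct solve in \cite[Theorem~3.1(a)]{CGR} is therefore not tight under that condition.

Parts (a) and (b) do give an exponential separation when all second-order stationary points are Morse--Bott and some other stationary point is not. For example, minimize $[x]_1^4-[x]_2^2$ over the unit sphere in $\R^3$. The stationary points are $(\pm1,0,0)$, $(0,\pm1,0)$, and $(0,0,\pm1)$. Their reduced Hessians have eigenvalues $\{-6,-4\}$, $\{2,2\}$, and $\{0,-2\}$, respectively. The last two points are neither second-order stationary nor Morse--Bott. Hence $W_{\rm dir}=\Omega(N\epsilon^{-1/2})$, while part (b) gives a logarithmic bound on $W_{\rm pro}$. The proof shows that the gain comes from the loose early tolerances, which allow eigensteps to be taken before gradient steps stall near a degenerate saddle point.

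\section{Conclusion}\label{sec.conclusion}

For every choice of line-search parameters, linear convergence of the Gradient-Eigenstep algorithm is governed by the Morse--Bott property. Locally, this property and the inequality $\rho>\rho_*(x_*)$ are necessary and sufficient at a second-order stationary point $x_*$. Globally, the worst-case iteration count on any one problem is either at most logarithmic or at least of order $\epsilon^{-1/2}$, and this exponent is attained. Progressive sampling needs the property only at second-order stationary points, which accounts for its advantage over a direct solve.

\section*{Data Availability}

The results are theoretical, and no data were used.

\begin{thebibliography}{99}

\bibitem{AdKZ} H.~Abbaszadehpeivasti, E.~de Klerk, and M.~Zamani. Conditions for linear convergence of the gradient method for non-convex optimization. \emph{Optimization Letters}, 17, 2023.

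\bibitem{AMA} P.-A.~Absil, R.~Mahony, and B.~Andrews. Convergence of the iterates of descent methods for analytic cost functions. \emph{SIAM Journal on Optimization}, 16(2):531--547, 2005.

\bibitem{CGR25} F.~E.~Curtis, L.~Guo, and D.~P.~Robinson. Progressively sampled equality-constrained optimization. arXiv:2510.00417, 2025.

\bibitem{CGR} F.~E.~Curtis, L.~Guo, and D.~P.~Robinson. A local-linearly convergent algorithm for nonconvex equality-constrained optimization. arXiv:2608.12665, 2026.

\bibitem{DD} D.~Davis and D.~Drusvyatskiy. A short proof of near-linear convergence of adaptive gradient descent under fourth-order growth and convexity. arXiv:2604.13393, 2026.

\bibitem{Estrin} R.~Estrin, M.~P.~Friedlander, D.~Orban, and M.~A.~Saunders. Implementing a smooth exact penalty function for equality-constrained nonlinear optimization. \emph{SIAM Journal on Scientific Computing}, 42(3):A1809--A1835, 2020.

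\bibitem{Feehan} P.~M.~N.~Feehan. On the Morse--Bott property of analytic functions on Banach spaces with \L{}ojasiewicz exponent one half. \emph{Calculus of Variations and Partial Differential Equations}, 59, 2020.

\bibitem{Fletcher} R.~Fletcher. A class of methods for nonlinear programming with termination and convergence properties. In \emph{Integer and Nonlinear Programming}. North-Holland, 1970.

\bibitem{GEB} F.~Goyens, A.~Eftekhari, and N.~Boumal. Computing second-order points under equality constraints: revisiting Fletcher's augmented Lagrangian. \emph{Journal of Optimization Theory and Applications}, 201(3):1198--1228, 2024.

\bibitem{GR} F.~Goyens and C.~W.~Royer. Riemannian trust-region methods for strict saddle functions with complexity guarantees. \emph{Mathematical Programming}, published online 2024.

\bibitem{OW} M.~O'Neill and S.~J.~Wright. A line-search descent algorithm for strict saddle functions with complexity guarantees. \emph{Journal of Machine Learning Research}, 24, 2023.

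\bibitem{Polyak} B.~T.~Polyak. Gradient methods for the minimisation of functionals. \emph{USSR Computational Mathematics and Mathematical Physics}, 3(4):864--878, 1963.

\bibitem{PM} Y.~Pomeau and P.~Manneville. Intermittent transition to turbulence in dissipative dynamical systems. \emph{Communications in Mathematical Physics}, 74:189--197, 1980.

\bibitem{RB} Q.~Rebjock and N.~Boumal. Fast convergence to non-isolated minima: four equivalent conditions for $C^2$ functions. \emph{Mathematical Programming}, published online 2024.

\bibitem{WLHC} K.~Welzel, Y.~Liu, R.~A.~Hauser, and C.~Cartis. Local convergence of adaptively regularized tensor methods. arXiv:2510.25643, 2025.

\bibitem{XLT} N.~Xiao, X.~Liu, and K.-C.~Toh. Dissolving constraints for Riemannian optimization. \emph{Mathematics of Operations Research}, 49(1), 2024.

\end{thebibliography}

\end{document}
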